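\documentclass[leqno]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\textbf{Can overlap make classical Schwarz methods for time-harmonic elastic waves converge?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the classical Schwarz method with two half-space subdomains diverges for the time-harmonic Navier equations for every positive overlap and in every dimension $d\ge2$. This was known in two dimensions for small overlap, and had been left open for large overlap. We determine the divergent Fourier modes exactly. They fill the interval between the pressure and shear wavenumbers up to a critical overlap, and half of it in the limit of large overlap. The convergence factor never exceeds $3+2\sqrt2$, which is optimal over all isotropic materials, and we find sharp upper and lower asymptotics of its maximum for large overlap. We also prove divergence in all homogeneous anisotropic media whose fastest wave satisfies a simplicity and coupling condition, provided the overlap is at most half of the shortest wavelength. An example shows that anisotropic media require some restriction on the overlap.
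\end{abstract}

\section{Mathematical model}\label{sec:1}

Seismic imaging in the frequency domain requires the solution of many large elastic wave problems. In a homogeneous isotropic solid, the displacement with time factor $e^{i\omega t}$ satisfies the Navier equations
\begin{equation}\label{Navier}
-(\Delta^e+\omega^2\rho)\mathbf u=\mathbf f\quad\mbox{in }\R^d,\qquad
\Delta^e\mathbf u=\mu\Delta\mathbf u+(\lambda+\mu)\nabla(\nabla\cdot\mathbf u),
\end{equation}
where $d\ge2$, $\omega,\rho,\mu>0$ and $\lambda+\mu>0$. We write
\[
C_p=\sqrt{\frac{\lambda+2\mu}{\rho}},\quad C_s=\sqrt{\frac\mu\rho},\quad
k_p=\frac\omega{C_p}<k_s=\frac\omega{C_s},\quad a_0=\sqrt{k_s^2-k_p^2}.
\]

For the Helmholtz and Maxwell equations, the classical Schwarz method on two overlapping half-spaces damps the evanescent modes and leaves the size of the propagating ones unchanged \cite{DGG,EG}. Brunet, Dolean and Gander \cite{BDG1} discovered that it does worse for \eqref{Navier}. They computed its convergence factor for $d=2$, and found for small overlap that a Fourier mode $k$ stagnates if $k\le k_p$, diverges if $k_p<k<k_s$, and converges if $k>k_s$. The proof appeared in \cite[Theorem 2.2]{BDG2}, which is to our knowledge the strongest result available. Stagnation is proved there for every overlap, while the other two statements come from an expansion for small overlap at fixed $k$. A footnote in \cite{BDG2} reports numerical divergence for large overlap as well, and leaves the proof open. Better transmission conditions are developed in \cite{BDG2,MDG}.

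We settle this question in Section \ref{sec:2} by classifying all modes for all overlaps. The method always diverges, but the picture with three zones fails beyond a critical overlap. In Section \ref{sec:3} we remove the assumption of isotropy, by an argument which needs no formula for the eigenvalues. Section \ref{sec:4} contains two examples.

\section{Classical Schwarz Algorithm}\label{sec:2}

We use coordinates $(x,\mathbf y)\in\R\times\R^{d-1}$ and the subdomains $\Omega_1=\{x<\delta\}$ and $\Omega_2=\{x>0\}$, with overlap $\delta>0$. The algorithm is
\begin{equation}\label{Schwarz}
\begin{aligned}
-(\Delta^e+\omega^2\rho)\mathbf u_1^n&=\mathbf f\ \mbox{ in }\Omega_1,&\qquad \mathbf u_1^n&=\mathbf u_2^{n-1}\ \mbox{ on }x=\delta,\\
-(\Delta^e+\omega^2\rho)\mathbf u_2^n&=\mathbf f\ \mbox{ in }\Omega_2,&\qquad \mathbf u_2^n&=\mathbf u_1^{n-1}\ \mbox{ on }x=0.
\end{aligned}
\end{equation}
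We study the errors, so $\mathbf f=0$, and decompose them into modes $\hat{\mathbf u}(x)e^{-i\kappa\cdot\mathbf y}$ with $\kappa\in\R^{d-1}$ and $k=|\kappa|$. As in \cite{BDG1}, the modes are required to be bounded and outgoing. Their exponents are
\[
\lambda_1=\sqrt{k^2-k_s^2},\qquad\lambda_2=\sqrt{k^2-k_p^2},\qquad \lambda_j\in[0,\infty)\cup i(0,\infty).
\]
The iteration matrix $R(\kappa)$ maps $\hat{\mathbf u}_2^{n-1}(0)$ to $\hat{\mathbf u}_2^{n+1}(0)$. We begin by rewriting its eigenvalues, found in \cite[Theorem 1]{BDG1} for $d=2$.

\begin{lemma}[Convergence factor in hyperbolic form]\label{lem:factor}
The eigenvalues of $R(\kappa)$ are $e^{-2\lambda_1\delta}$, repeated $d-2$ times, and
\begin{equation}\label{rpm}
r_\pm=e^{-\delta(\lambda_1+\lambda_2)\pm2z},\qquad
\sinh z=Q\sinh\frac{\delta(\lambda_2-\lambda_1)}2,\qquad
Q=\frac{k^2+\lambda_1\lambda_2}{k^2-\lambda_1\lambda_2}.
\end{equation}
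\end{lemma}

\begin{proof}
After a rotation we have $\kappa=(k,0,\dots,0)$. The last $d-2$ components of the displacement then solve scalar Helmholtz equations with wavenumber $k_s$, and are multiplied by $e^{-2\lambda_1\delta}$. In the first two components, the solutions in $\Omega_2$ are spanned by $(k,i\lambda_1)^Te^{-\lambda_1x}$ and $(\lambda_2,ik)^Te^{-\lambda_2x}$. Their traces are independent, since $\Re(k^2-\lambda_1\lambda_2)>0$ for all $k\ge0$. With $e_j=e^{-\lambda_j\delta}$, the trace at $x=0$ is therefore sent to the trace at $x=\delta$ by
\begin{equation}\label{E}
E=\frac1{k^2-\lambda_1\lambda_2}
\begin{bmatrix}k^2e_1-\lambda_1\lambda_2e_2&ik\lambda_2(e_1-e_2)\\
ik\lambda_1(e_1-e_2)&k^2e_2-\lambda_1\lambda_2e_1\end{bmatrix}.
\end{equation}
By reflection, the corresponding matrix for $\Omega_1$ is $JEJ$ with $J=\operatorname{diag}(1,-1)$. This block of $R$ is thus $(JE)^2$. The matrix $JE$ has trace $Q(e_1-e_2)$ and determinant $-e_1e_2$, so its eigenvalues are $\pm e^{-\delta(\lambda_1+\lambda_2)/2\pm z}$.
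\end{proof}

The $d-2$ scalar components stagnate for $k\le k_s$ and converge for $k>k_s$. Divergence is hence governed in every dimension by the convergence factor of \cite{BDG1},
\begin{equation}\label{rho}
\rho_{cla}(k,\delta)=\max\{|r_+|,|r_-|\}=\exp\big(2|\Re z|-\delta\Re(\lambda_1+\lambda_2)\big).
\end{equation}
For intermediate frequencies, $k_p<k<k_s$, we set
\begin{equation}\label{ab}
a=\sqrt{k_s^2-k^2},\quad b=\sqrt{k^2-k_p^2},\quad
\alpha=\frac{\delta a}2,\quad\beta=\frac{\delta b}2,\quad\tau=\frac{ab}{k^2},\quad\theta=2\arctan\tau .
\end{equation}
Then $a^2+b^2=a_0^2$ and $Q=(1+i\tau)/(1-i\tau)=e^{i\theta}$, so that
\begin{equation}\label{rot}
\sinh z=e^{i\theta}\sinh(\beta-i\alpha),\qquad \rho_{cla}=e^{2(s-\beta)},\qquad s:=|\Re z|.
\end{equation}
The function $\sinh$ maps vertical lines to confocal ellipses. A mode therefore diverges exactly when a certain point of an ellipse, rotated about the center by the angle $\theta$, lands outside that ellipse. The next lemma decides when this happens.

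\begin{lemma}[Rotation of an ellipse]\label{lem:ellipse}
Let $\alpha\in\R$, $\beta,\tau>0$ and $\theta=2\arctan\tau$, and let $s$ be given by \eqref{rot}. Put $D=\sinh^2s-\sinh^2\beta$ and
\begin{equation}\label{F}
F_1=\sin\alpha-\tau\cos\alpha\tanh\beta,\qquad F_2=\cos\alpha\tanh\beta+\tau\sin\alpha .
\end{equation}
Then $s-\beta$ has the sign of $F_1F_2$, and
\begin{equation}\label{identity}
D\,(\sinh^2s+\cos^2\alpha)=\frac{4\tau\cosh^2\beta}{(1+\tau^2)^2}F_1F_2,\qquad
D\le\min\{\sin^2\alpha,\sin\theta\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $z=\pm s+it$. Taking moduli in \eqref{rot} gives $\sinh^2s+\sin^2t=\sinh^2\beta+\sin^2\alpha$. Hence $D=\cos^2t-\cos^2\alpha\le\sin^2\alpha$, and $\sinh^2s+\cos^2\alpha=\sinh^2\beta+\cos^2t>0$. With $P=\sinh\beta\cos\alpha$ we obtain
\[
(\Re\sinh z)^2-P^2=\sinh^2s\,(\cos^2\alpha+D)-\sinh^2\beta\cos^2\alpha=D\,(\sinh^2s+\cos^2\alpha).
\]
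Taking real parts in \eqref{rot} gives on the other hand
\[
\Re\sinh z-P=\frac{2\tau\cosh\beta}{1+\tau^2}F_1,\qquad \Re\sinh z+P=\frac{2\cosh\beta}{1+\tau^2}F_2 .
\]
This proves the identity and the statement on the sign.

To prove $D\le\sin\theta$ we may assume $s>0$. The point $\sinh z$ lies on the ellipse $\sinh(s+i\R)$, whose support function in the direction $e^{i\varphi}$ is $(\sinh^2s+\sin^2\varphi)^{1/2}$. If $e^{i\varphi}$ is the outer normal at this point, then
\[
(\sinh^2s+\sin^2\varphi)^{1/2}=\Re\big(e^{-i(\varphi-\theta)}\sinh(\beta-i\alpha)\big)\le(\sinh^2\beta+\sin^2(\varphi-\theta))^{1/2}.
\]
Therefore $D\le\sin^2(\varphi-\theta)-\sin^2\varphi=\sin\theta\sin(\theta-2\varphi)\le\sin\theta$.
\end{proof}

We can now classify all modes. Part (i) is due to \cite{BDG2} and is included for completeness.

\begin{theorem}[Classical Schwarz with arbitrary overlap]\label{th:main}
For every $\delta>0$ the following holds.
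\begin{itemize}
\item[(i)] If $k\in[0,k_p]\cup\{k_s\}$, then $\rho_{cla}=1$.
\item[(ii)] If $k_p<k<k_s$, then with the notation \eqref{ab} and \eqref{F},
\[
\operatorname{sign}(\rho_{cla}-1)=\operatorname{sign}(F_1F_2).
\]
In particular, $\rho_{cla}>1$ if $\delta a\le\pi$, and $\rho_{cla}<1$ if $\delta a$ is a multiple of $2\pi$.
\item[(iii)] If $k>k_s$, then $\rho_{cla}\le\exp(-2\delta\lambda_1C_s^2/C_p^2)<1$.
\end{itemize}
Hence, for every overlap and every $d\ge2$, the algorithm \eqref{Schwarz} diverges on the nonempty open set of frequencies
\[
\max\{k_p^2,\;k_s^2-\pi^2/\delta^2\}<|\kappa|^2<k_s^2 .
\]
\end{theorem}

\begin{proof}
(i) For $k\le k_p$ both $\lambda_j$ lie in $i\R$, and $Q\in[-1,1]$. Thus $\sinh z\in i[-1,1]$ and $\Re z=0$. For $k=k_s$ we have $Q=1$ and can take $z=\delta\lambda_2/2$. In both cases \eqref{rho} equals one.

(ii) The sign rule is Lemma \ref{lem:ellipse}. If $0<\alpha<\pi/2$, then
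\[
\tan\alpha>\alpha>\frac{b^2}{k^2}\alpha=\tau\beta>\tau\tanh\beta ,
\]
so $F_1>0$. If $\pi/2\le\alpha\le\pi$, then $\sin\alpha$ and $-\cos\alpha$ are nonnegative and not both zero. Consequently
\begin{equation}\label{F1pos}
F_1>0\quad\mbox{for }0<\alpha\le\pi .
\end{equation}
Clearly $F_2>0$ for $0<\alpha\le\pi/2$, which gives divergence for $\delta a\le\pi$. If $\alpha$ is a multiple of $\pi$, then $F_1F_2=-\tau\tanh^2\beta<0$.

(iii) Here $0<\lambda_1<\lambda_2<k$ and $Q>1$, and we can take $z>0$. Since $Q\sinh t\le\sinh(Qt)$ for $t\ge0$, we have $2z\le Q\delta(\lambda_2-\lambda_1)$, and so
\[
\log\rho_{cla}\le\delta\big(Q(\lambda_2-\lambda_1)-\lambda_1-\lambda_2\big)=-\frac{2\delta\lambda_1k_p^2}{k^2-\lambda_1\lambda_2}.
\]
It remains to use $k^2-\lambda_1\lambda_2\le k^2-\lambda_1^2=k_s^2$.
\end{proof}

The two factors in (ii) have a physical meaning. Let $x'=x-\delta/2$, and consider pressure and shear potentials proportional to $\cosh bx'$ and $\sin ax'$, or to $\sinh bx'$ and $\cos ax'$. A nontrivial combination has zero displacement at $x=0$ and $x=\delta$ exactly when $F_1=0$, respectively $F_2=0$. These are the analogues for a clamped plate of the Rayleigh--Lamb equations \cite{Ach}. Convergent and divergent intermediate frequencies are thus separated by the guided waves of the overlap itself.

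\begin{corollary}[Critical overlap]\label{cor:critical}
For $k\in(k_p,k_s)$, let $\delta_1(k)$ be the unique solution $\delta\in(\pi/a,2\pi/a)$ of
\begin{equation}\label{delta1}
k^2\tanh\frac{\delta b}2+ab\tan\frac{\delta a}2=0,
\end{equation}
and let $\delta^*=\inf_k\delta_1(k)\in[\pi/a_0,2\pi/a_0]$. If $\delta<\delta^*$, then $\rho_{cla}>1$ on all of $(k_p,k_s)$. If $\delta>\delta^*$, then $\rho_{cla}<1$ on a nonempty open subinterval. As $\delta\to\infty$, the measures of the two subsets of $(k_p,k_s)$ on which $\rho_{cla}>1$ and $\rho_{cla}<1$ both tend to $(k_s-k_p)/2$.
\end{corollary}

\begin{proof}
On $(\pi/a,2\pi/a)$ the left side of \eqref{delta1} equals $k^2F_2/\cos\alpha$. It has a positive derivative in $\delta$, and increases from $-\infty$ to a positive value. Hence $\delta_1$ is well defined and continuous, and $\delta_1(k)\to\infty$ as $k\to k_s$. By \eqref{F1pos}, we have $\rho_{cla}>1$ for $0<\delta<\delta_1(k)$, and $\rho_{cla}<1$ for $\delta_1(k)<\delta\le2\pi/a$. This settles the case $\delta<\delta^*$.

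If $\delta>\delta^*$, choose $k'$ with $\delta_1(k')<\delta$, and let $k''$ be the first point to the right of $k'$ where $\delta_1=\delta$. For all $k$ slightly smaller than $k''$ we have $\delta_1(k)<\delta<2\pi/a$, so $\rho_{cla}<1$.

Finally, as $\delta\to\infty$, we have $F_1F_2=\frac12(1+\tau^2)\sin(\delta a-\theta)+o(1)$ uniformly on compact subintervals of $(k_p,k_s)$. Since $da/dk\ne0$, the Riemann--Lebesgue lemma shows that $\int e^{in(\delta a-\theta)}dk\to0$ on such an interval for each integer $n\neq0$. The phase $\delta a-\theta$ thus becomes uniformly distributed modulo $2\pi$, which gives the last claim.
\end{proof}

We next study the strength of the divergence, $\rho_{\max}(\delta)=\max_k\rho_{cla}(k,\delta)$. For small overlap, $\rho_{\max}-1$ is asymptotically proportional to $\delta$ \cite[Theorem 2]{BDG1}. For large overlap it oscillates between two very different scales.

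\begin{theorem}[Maximal convergence factor]\label{th:max}
For every $\delta>0$,
\begin{equation}\label{bounds}
1<\rho_{\max}(\delta)\le\min\Big\{e^{a_0\delta},\ 3+2\sqrt2,\ \exp\frac{4a_0}{k_p^2\delta}\Big\}.
\end{equation}
The supremum of $\rho_{\max}$ over all isotropic materials and all overlaps is $3+2\sqrt2$. For each fixed material and $\omega$,
\begin{equation}\label{limits}
\limsup_{\delta\to\infty}\,\delta\,(\rho_{\max}-1)=\frac{4a_0}{k_p^2},\qquad
\liminf_{\delta\to\infty}\frac{\log(\rho_{\max}-1)}{\sqrt\delta}=-\sqrt{2\pi a_0}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The bounds.} Theorem \ref{th:main} gives $\rho_{\max}>1$. A divergent mode has $s>\beta$, and $D=\sinh(s-\beta)\sinh(s+\beta)$. By \eqref{identity}, $\sinh(s-\beta)\le\sqrt D\le\min\{\alpha,1\}$, which yields the first two upper bounds. We also have $(s-\beta)\sinh2\beta\le D\le\sin\theta\le 2\tau$, and so
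\begin{equation}\label{modebound}
\log\rho_{cla}\le\frac{2\sin\theta}{\sinh\delta b}\le\frac{4a}{k^2\delta}\le\frac{4a_0}{k_p^2\delta}.
\end{equation}
For the supremum, take $k_p^2=\varepsilon-\varepsilon^2$, $k^2=\varepsilon$, $k_s^2=1+\varepsilon$ and $\delta=\pi$. Then $a=1$, $b=\varepsilon$, $\tau=1$ and $\sinh z=\cosh\beta$. Hence $\rho_{cla}\to(1+\sqrt2)^2$ as $\varepsilon\to0$.

\emph{The upper limit.} Fix $\eta\in(0,\pi)$. For each integer $m\ge1$ there are $\delta$ and $k$ with $\delta b=\eta$ and $\delta a=(2m+1)\pi-\eta$. As $m\to\infty$ we have $\delta\to\infty$, $\tau\sim a_0\eta/(k_p^2\delta)$ and $F_1F_2\to\frac12\sin\eta\tanh\frac\eta2>0$. Thus $0<D\le2\tau\to0$ for large $m$, and the identity in \eqref{identity} becomes
\[
(s-\beta)\sinh\eta\;\frac{\cosh\eta-\cos\eta}2\sim\tau\sinh\eta\,\sin\eta .
\]
It follows that
\[
\delta\log\rho_{cla}\to\frac{4a_0}{k_p^2}\,\frac{\eta\sin\eta}{\cosh\eta-\cos\eta}.
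\]
The last fraction tends to $1$ as $\eta\to0$. With \eqref{bounds}, this proves the first limit.

\emph{The lower limit.} Fix a small $\varepsilon>0$. For every large $\delta$ we can choose $k$ with $\delta(a_0-a)\in[\varepsilon,\pi+3\varepsilon]$ and $\sin\delta a\ge\sin\varepsilon$. Then $\varepsilon a_0\le\delta b^2\le2a_0(\pi+3\varepsilon)$. Hence $\tau$ is of exact order $\delta^{-1/2}$, $\beta\to\infty$, and $F_1F_2=\frac12\sin\delta a+o(1)$. Now \eqref{identity} gives $0<D\le1$ and then $D=\tau(2\sin\delta a+o(1))$. In particular $s-\beta\to0$ and $D\sim\frac12(s-\beta)e^{\delta b}$. Therefore, for some $c_\varepsilon>0$ and all large $\delta$,
\[
\rho_{\max}-1\ge c_\varepsilon\,\delta^{-1/2}\exp\big(-\sqrt{2a_0(\pi+3\varepsilon)\delta}\,\big).
\]
For the opposite inequality, take $\delta=2\pi m/a_0$ and write $\alpha=m\pi-\eta$, where now $\eta=\delta(a_0-a)/2>0$. Then
\[
F_1F_2=-(\sin\eta+\tau\cos\eta\tanh\beta)(\cos\eta\tanh\beta-\tau\sin\eta).
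\]
For $\eta\le\pi/2-\varepsilon$ we have $b^2\le2\pi a_0/\delta$, so $\tau\coth\beta\le a_0k_p^{-2}(b+2/\delta)\to0$ uniformly as $m\to\infty$. These modes thus have $F_1F_2<0$ for large $m$. Every divergent mode then has $\eta>\pi/2-\varepsilon$, and hence $\delta^2b^2\ge2a_0(\pi-2\varepsilon)\delta-\pi^2$. By \eqref{modebound} it also satisfies $\log\rho_{cla}\le2/\sinh\delta b$. Letting $\varepsilon\to0$ in the two estimates proves the second limit.
\end{proof}

One could hope that the divergent modes are absent from the errors met in practice. For localized errors this is essentially impossible. Let $\mathbf g=(g_x,\mathbf g_y)$ be the initial error $\mathbf u_1^0$ on $x=0$, so that the error $\mathbf u_2^{2n+1}$ on $x=0$ is $R^n\mathbf g$, with $R$ acting as a Fourier multiplier.

\begin{corollary}[Growth of localized errors]\label{cor:growth}
Let $\delta>0$ and let $\mathbf g\in L^2(\R^{d-1})^d$ have compact support. Unless both $g_x$ and $\nabla_{\mathbf y}\cdot\mathbf g_y$ vanish identically,
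\[
\lim_{n\to\infty}\|R^n\mathbf g\|_{L^2}^{1/n}=\rho_{\max}(\delta)>1 .
\]
For $d=2$ this holds for every compactly supported $\mathbf g\ne0$.
\end{corollary}

\begin{proof}
The matrices $R(\kappa)$ are uniformly bounded, by \eqref{E} and since $k^2-\lambda_1\lambda_2\ge k_p^2$ for $k>k_s$. Their Schur forms give $\|R(\kappa)^n\|\le Cn^{d-1}\rho_{\max}^n$, which proves the upper bound.

For a unit vector $\mathbf e\in\R^{d-1}$, the functions $g_1(k)=\hat g_x(k\mathbf e)$ and $g_2(k)=\mathbf e\cdot\hat{\mathbf g}_y(k\mathbf e)$ are entire. By assumption, $g=(g_1,g_2)^T\not\equiv0$ for all $\mathbf e$ in a nonempty open subset of the unit sphere. Fix such an $\mathbf e$. At a divergent frequency the two eigenvalues have different moduli, because $|r_+r_-|<1$. So $|(JE)^{2n}g|\ge c\,\rho_{cla}^n$ with $c=c(k,\mathbf e)>0$, unless $\det[g,JEg]=0$. By \eqref{E}, with $h_\pm=\delta(\lambda_2\pm\lambda_1)/2$, the last equation reads
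\begin{equation}\label{exception}
ik(\lambda_2g_2^2+\lambda_1g_1^2)\sinh h_-+(k^2-\lambda_1\lambda_2)\,g_1g_2\cosh h_-=0 .
\end{equation}

We claim that its solutions in $(k_p,k_s)$ are isolated. Otherwise it holds identically. Analytic continuation around $k_s$, on either side, then gives \eqref{exception} for all $k>k_s$ with both signs of $\lambda_1$:
\[
ik(\lambda_2g_2^2\pm\lambda_1g_1^2)=-(k^2\mp\lambda_1\lambda_2)\,g_1g_2\coth h_\mp .
\]
Choose $k>k_s$ with $g(k)\ne0$. These two equations force $g_1g_2\ne0$. Subtracting their squares and using $\coth^2=1+\sinh^{-2}$, we find $Q\sinh h_-=\sinh h_+$. This means $\rho_{cla}=1$, which contradicts Theorem \ref{th:main}(iii) and proves the claim.

For any $\rho'\in(1,\rho_{\max})$ there is consequently a set of $\kappa$ of positive measure on which $|R(\kappa)^n\hat{\mathbf g}(\kappa)|\ge c\,(\rho')^n$ for all $n$, with some $c>0$. Plancherel's theorem concludes the proof.
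\end{proof}

\section{Anisotropic media}\label{sec:3}

We now apply the same algorithm to an arbitrary homogeneous elastic medium. The medium is described by its acoustic tensor $\Gamma(\xi,\kappa)$, a real symmetric $d\times d$ matrix whose entries are quadratic forms in the wave vector $(\xi,\kappa)\in\R\times\R^{d-1}$. We assume
\[
\Gamma(\xi,\kappa)\ge C_{\min}^2(\xi^2+|\kappa|^2)I,
\]
where $C_{\min}>0$ is the smallest phase velocity. An error mode solves $(\Gamma(\cD,\kappa)-\omega^2I)\hat{\mathbf u}=0$ with $\cD=i\partial_x$. Put $T=\Gamma(1,0)$ and $u=T^{1/2}\hat{\mathbf u}$, which changes $R$ only by a similarity. The equation becomes $L(\cD)u=0$, where
\[
L(\xi)=T^{-1/2}(\Gamma(\xi,\kappa)-\omega^2I)T^{-1/2}=\xi^2I+2\xi B+C,
\]
and $B$, $C$ are real symmetric matrices depending on $\kappa$.

We call the zeros of $\det L$ \emph{roots}. A real root $\xi$ is of \emph{positive} or \emph{negative type} if the form $v^*L'(\xi)v$ is positive or negative definite on $\ker L(\xi)$. The waves $e^{-i\xi x}v$ then carry energy to the right or to the left. We call $\kappa$ \emph{regular} if every real root has one of these types, which is the case for instance if all real roots are simple. The outgoing solutions in $\Omega_2$ are spanned by the solutions decaying at $+\infty$ and the waves of positive type. Those in $\Omega_1$ are spanned by the solutions decaying at $-\infty$ and the waves of negative type.

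Roots of either type have no Jordan chains, since $Lv_1+L'v_0=0$ and $Lv_0=0$ imply $v_0^*L'v_0=0$. They also stay real and keep their type when $\kappa$ is perturbed. Indeed, let $L_n(\xi_n)v_n=0$ with $L_n\to L$, $\xi_n\to\xi$ and unit vectors $v_n\to v$. The real quadratic polynomials $v_n^*L_n(\cdot)v_n$ converge to one having $\xi$ as a simple real zero. For large $n$, their zero $\xi_n$ is therefore real, and the derivative there has the same sign.

These notions and the next lemma belong to the theory of self-adjoint matrix polynomials \cite{Duffin,GLR}; see \cite{Hansen} for their use in elasticity. We include the short proof.

\begin{lemma}[Outgoing solutions]\label{lem:outgoing}
For regular $\kappa$ there are matrices $X_\pm$ such that the outgoing solutions in $\Omega_2$ and $\Omega_1$ are $e^{-ixX_+}g$ and $e^{-ixX_-}g$, with $g\in\mathbb C^d$. Thus $R=e^{i\delta X_-}e^{-i\delta X_+}$. Moreover,
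\begin{equation}\label{K}
K:=X_+-X_-=X_++X_+^T+2B=-(X_-+X_-^T+2B).
\end{equation}
\end{lemma}

\begin{proof}
For two solutions $u,w$, differentiation shows that the flux
\[
[u,w]=w^*\cD u+(\cD w)^*u+2w^*Bu
\]
is independent of $x$. Let $u$ be outgoing in $\Omega_2$, with propagating part $\sum_je^{-i\xi_jx}v_j$ and distinct $\xi_j$. Fluxes which decay or oscillate must vanish, so $[u,u]=\sum_jv_j^*L'(\xi_j)v_j$. If $u(0)=0$, then $[u,u]=0$, so all $v_j$ vanish and $u$ decays. But then $|\cD u(0)|^2=[\cD u,u]=0$, and $u=0$.

The map $u\mapsto u(0)$ is thus injective on the outgoing solutions in $\Omega_2$, and likewise in $\Omega_1$. The dimensions of the two spaces add up to $2d$, so both maps are bijective. Both spaces are invariant under $\cD$, which defines $X_\pm$, and $X_\pm^2+2BX_\pm+C=0$. It follows that $Y=X_++X_-^T+2B$ satisfies $YX_+=X_-^TY$. As $X_+$ and $X_-$ have disjoint spectra, $Y=0$, which gives \eqref{K}.
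\end{proof}

By the stability of the types, the regular frequencies form an open set, on which $X_\pm$ and $R$ are continuous. Divergence requires some coupling between the waves, since a system of independent Helmholtz equations has no divergent mode. We use the following condition, which by homogeneity does not depend on $\omega$.
\begin{itemize}
\item[(H)] There is a wave vector $(\xi_0,\kappa_0)$ at which $\omega^2$ is the largest eigenvalue of $\Gamma$ and is simple, and its real unit eigenvector $u_0$ satisfies
\[
u_0^T\partial_\xi\Gamma(\xi_0,\kappa_0)u_0=0,\qquad \partial_\xi\Gamma(\xi_0,\kappa_0)u_0\ne0 .
\]
\end{itemize}
The equality says that the fastest wave carries energy parallel to the interface. Such a wave vector always exists if the largest eigenvalue is simple in all directions: it suffices to maximize $|\kappa|$ on its level set. The second condition says that the polarization has a nonzero derivative with respect to $\xi$. Isotropic media satisfy (H) with $\xi_0=0$ and $|\kappa_0|=k_p$.

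\begin{theorem}[Classical Schwarz in anisotropic media]\label{th:aniso}
Let $d\ge2$ and $\delta>0$.
\begin{itemize}
\item[(i)] If $\kappa$ is regular and all roots are real, then $R(\kappa)$ is unitary for a suitable inner product.
\item[(ii)] If no root is real, then the spectral radius of $R(\kappa)$ is less than one.
\item[(iii)] If (H) holds and $\delta\le\pi C_{\min}/\omega$, then the spectral radius of $R(\kappa)$ exceeds one on an open set of regular frequencies, which contains $\sigma\kappa_0$ for all $\sigma>1$ close enough to $1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The matrices $X_\pm$ have real eigenvalues and real bases of eigenvectors, so they are real. By \eqref{K}, the flux of an outgoing solution is $u(x)^*Ku(x)$ in $\Omega_2$ and $-u(x)^*Ku(x)$ in $\Omega_1$. The former is positive for $u\ne0$, so $K>0$. Both are constant in $x$, so both factors of $R$ are unitary for the inner product defined by $K$.

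(ii) We use the projection argument of Lions \cite{Lions}. Since $L(\xi)>0$ on $\R$, the form of $L(\cD)$ defines an equivalent Hilbert norm $\|\cdot\|$ on $H^1(\R)^d$. Let $Rg=rg$ with $g\ne0$, and note that $r\ne0$. Let $u_2,u_1$ be the outgoing solutions with $u_2(0)=g$ and $u_1(\delta)=u_2(\delta)$. Define $w_0$ as $u_1/r$ for $x<0$ and $u_2$ for $x>0$, and $w_1$ as $u_1$ for $x<\delta$ and $u_2$ for $x>\delta$. Then $w_0-w_1\in H_0^1(-\infty,\delta)^d$ is orthogonal to $w_1$, and $w_1-rw_0\in H^1_0(0,\infty)^d$ is orthogonal to $w_0$. Hence
\[
(1-|r|^2)\|w_0\|^2=\|w_0-w_1\|^2+\|w_1-rw_0\|^2 .
\]
If $|r|\ge1$, then $w_0=w_1$ solves the equation on all of $\R$ and so vanishes, a contradiction.

(iii) We show that, just after the fastest wave becomes evanescent, one eigenvalue of $R$ is smaller in modulus than $\det R$. Another one must then lie outside the unit disk.

\emph{Step 1: the roots at $\kappa_0$.} Multiplying all solutions by $e^{i\xi_0x}$ shifts the roots by $-\xi_0$ and does not change $R$. We make this shift and keep the notation $L,B,C$. At $\kappa_0$ we then have $C\le0$, the kernel of $C$ is spanned by a real unit vector $v$, and $c:=Bv$ is nonzero and orthogonal to $v$. In the splitting $\mathbb Cv\oplus v^\perp$,
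\begin{equation}\label{block}
L(\xi)=\begin{bmatrix}\xi^2&2\xi c^T\\2\xi c&L_\perp(\xi)\end{bmatrix},\qquad
\det L=\xi^2\det S,\qquad S(\xi):=L_\perp(\xi)-4cc^T .
\end{equation}
We have $S(0)<0$, and $S(\xi)>0$ for large real $|\xi|$. Each of the $d-1$ ordered eigenvalues of $S(\xi)$ thus vanishes on each half-axis. This accounts for all the roots: $0$ is a double root, and there are $d-1$ positive and $d-1$ negative roots, counted with multiplicity. Their type is their sign, because $w^*L(\cdot)w$ is a strictly convex quadratic which is nonpositive at $0$ for every $w\neq0$. Moreover $S>0$ outside the interval $[\xi_{\min},\xi_{\max}]$ spanned by the roots.

\emph{Step 2: nearby frequencies.} Let $\kappa=\sigma\kappa_0$, and let $\gamma(\xi,\sigma)$ be the largest eigenvalue of $\Gamma(\xi_0+\xi,\sigma\kappa_0)$. It is analytic near $(0,1)$. At this point $\partial_\xi\gamma=0$, and Euler's identity gives $\partial_\sigma\gamma=2\omega^2$; in particular $\kappa_0\ne0$. Also $\partial_\xi^2\gamma>0$, because $\gamma(\xi,1)\ge\omega^2+\xi^2u_0^TTu_0$. By the Weierstrass preparation theorem, the two roots near $0$ are $m\pm t$, where $m$ and $t^2$ are real analytic functions of $\sigma$ vanishing at $\sigma=1$, and $d(t^2)/d\sigma<0$.

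We take $t$ as the parameter, so that $\sigma,m,B,C$ are even analytic functions of $t$. The side $\sigma<1$ corresponds to $t>0$, and the side $\sigma>1$ to $t=-ib$ with $b>0$. On both sides $\kappa$ is regular, $m+t$ is outgoing in $\Omega_2$, and $m-t$ is outgoing in $\Omega_1$. Choose $v(t)\in\ker L(m+t)$ analytic in $t$ and real for real $t$, with $v(0)=v$.

The outgoing solutions in $\Omega_2$ are spanned by $e^{-i(m+t)x}v(t)$ and by the spectral subspace of the $d-1$ roots issued from the positive roots of Step 1. This subspace is analytic in $\sigma$, since these roots stay separated from the others. At $t=0$ the map $u\mapsto u(0)$ is still injective on the span. Indeed, the constant solution $v$ has zero flux, so $u(0)=0$ forces the other waves in $u$ to vanish, and then $u=0$. The same holds in $\Omega_1$. Hence $X_\pm$ are analytic at $t=0$, and \eqref{K} remains valid there.

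At $t=0$ we have $X_\pm v=0$ and $\ker K=\mathbb Cv$. For if $Kg=0$, the solutions $e^{-ixX_\pm}g$ have the same Cauchy data, and the two spaces share only the multiples of $v$.

We denote derivatives with respect to $t$ at $0$ by a dot. From $L(m+t)v(t)=0$ we get $C\dot v=-2c\ne0$. From \eqref{K} we get $v(t)^TKv(t)=2v(t)^T((m+t)I+B)v(t)$. Differentiating, and using $Kv=0$, $K^T=K$ and $C\le0$, we find
\begin{equation}\label{nu}
v^T\dot Kv=2+4\dot v^Tc=2\nu,\qquad \nu:=1-\dot v^TC\dot v>1 .
\end{equation}

\emph{Step 3: a problem in the overlap.} Let $\Phi(x)$ be the matrix solution of $L(\cD)\Phi=0$ with $\Phi(0)=0$ and $\Phi'(0)=I$. We claim that at $t=0$ the matrix $\Phi(\delta)$ is invertible and
\begin{equation}\label{N}
0<v^T\Phi(\delta)^{-1}v\le1/\delta .
\end{equation}
Real roots satisfy $C_{\min}^2((\xi_0+\xi)^2+|\kappa_0|^2)\le\omega^2$, so $\xi_{\max}-\xi_{\min}<2\omega/C_{\min}\le2\pi/\delta$. There is thus a progression $\eta_n=\eta_0+2\pi n/\delta$, $n\in\mathbb Z$, which avoids $[\xi_{\min},\xi_{\max}]$. Let $h:[0,\delta]\to v^\perp$ be smooth and zero at both ends, and expand it as $\sum_nh_ne^{-i\eta_nx}$. Then $\cD h$ has the coefficients $\eta_nh_n$, and integration by parts gives
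\begin{equation}\label{coercive}
\int_0^\delta h^*S(\cD)h\,dx=\delta\sum_nh_n^*S(\eta_n)h_n>0\qquad\mbox{unless }h=0 .
\end{equation}

Now let $w=fv+h$, with $h\perp v$, be a solution with $w(0)=0$ and $w(\delta)=f_1v$, where $f_1\in\{0,1\}$. Put $N=f'(0)$. The two rows of \eqref{block} give
\[
\cD f+2c^Th=iN,\qquad S(\cD)h=-2iNc .
\]
Integrating the first equation yields $2c^T\int_0^\delta h\,dx=i(N\delta-f_1)$. The second one then yields
\[
\int_0^\delta h^*S(\cD)h\,dx=Nf_1-\delta|N|^2 .
\]
For $f_1=0$, \eqref{coercive} implies $N=0$ and $h=0$, so $w=0$. Thus $\Phi(\delta)$ is invertible. For $f_1=1$ we have $N=v^T\Phi(\delta)^{-1}v$, and we find that $N$ is real with $N\ge\delta N^2$. If $N$ were zero, then $h=0$ and $f$ would be constant, which is impossible. This proves \eqref{N}.

\emph{Step 4: the eigenvalues.} Comparing Cauchy data gives $e^{-ixX_+}-e^{-ixX_-}=-i\Phi(x)K$. Hence
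\[
R=I-iWK,\qquad W=e^{i\delta X_-}\Phi(\delta).
\]
At $t=0$ the matrix $W$ is invertible, so the eigenvalue $1$ of $R$ has the eigenspace $\mathbb Cv$ and the left eigenvector $v^TW^{-1}$. It is algebraically simple, because $v^TW^{-1}v=N\ne0$. It therefore continues to an analytic eigenvalue $r(t)$, and by \eqref{nu}
\[
\dot r=\frac{v^TW^{-1}\dot Rv}{N}=-\frac{2i\nu}N .
\]
For $t=-ib$ we obtain $r=1-2\nu b/N+O(b^2)$. On the other hand $|\det R|=e^{-2\delta b}$, since all roots except $m\mp ib$ are real. The product of the other $d-1$ eigenvalues thus has the modulus
\[
1+2b\,(\nu/N-\delta)+O(b^2).
\]
By \eqref{nu} and \eqref{N}, $\nu/N-\delta\ge(\nu-1)\delta>0$. The spectral radius hence exceeds one for all small $b>0$, and by continuity in a neighborhood of these frequencies.
\end{proof}

\section{Examples}\label{sec:4}

We first return to the parameters $C_p=1$, $C_s=0.5$ and $\omega=5$ of \cite{BDG1}. Here $a_0=5\sqrt3$, and Corollary \ref{cor:critical} gives $0.36<\delta^*<0.73$. The overlap $\delta=0.1$ used there is below the critical value, so the whole interval $(5,10)$ diverges. For the mode $k=2\pi$ observed in \cite{BDG1}, evaluating \eqref{rot} gives $\rho_{cla}\approx1.55$. With the overlap $\delta=2\pi/a\approx0.81$ the same mode converges, with $\rho_{cla}\approx0.83$. Theorem \ref{th:main} shows however that the modes just below $k=10$ still diverge.

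Our second example is a two-dimensional orthotropic medium with density one and stiffnesses $c_{11}=c_{66}=1$, $c_{22}=1+\varepsilon$ and $c_{12}=\sqrt3-1$, so that
\begin{equation}\label{ortho}
\Gamma(\xi,k)=\begin{bmatrix}\xi^2+k^2&\sqrt3\,\xi k\\\sqrt3\,\xi k&\xi^2+(1+\varepsilon)k^2\end{bmatrix}.
\end{equation}
It shows that Theorem \ref{th:aniso}(iii), unlike Theorem \ref{th:main}, cannot hold for all overlaps.

\begin{proposition}[An overlap without divergence]
For $\varepsilon>0$ the medium \eqref{ortho} satisfies (H). If $\varepsilon$ is small enough, $\omega=1$ and $\delta=2\pi(3-3\varepsilon/2)^{-1/2}$, then all but finitely many $k\in\R$ are regular and have an iteration matrix of spectral radius at most one.
\end{proposition}

\begin{proof}
For $\omega=1$, (H) holds with $\xi_0=0$, $\kappa_0=(1+\varepsilon)^{-1/2}$ and $u_0=(0,1)^T$. By symmetry we may assume $k>0$. We have $T=I$ and $C=\operatorname{diag}(p,q)$ with $p=k^2-1$ and $q=(1+\varepsilon)k^2-1$, and
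\[
\det L=\xi^4-(3k^2-p-q)\xi^2+pq .
\]
We exclude the finitely many $k$ at which $pq$ or the discriminant of this polynomial in $\xi^2$ vanishes. If $pq>0$, there are then four simple real roots or no real root, and parts (i) and (ii) of Theorem \ref{th:aniso} apply.

If $pq<0$, then $k^2=1-\varepsilon\zeta$ with $0<\zeta<1$, and the roots are $\pm a$ and $\pm ib$ for some $a,b>0$. Uniformly in $\zeta$,
\[
p=-\varepsilon\zeta,\quad q=\varepsilon(1-\zeta)+O(\varepsilon^2),\quad a^2=3-\varepsilon(1+\zeta)+O(\varepsilon^2),\quad b^2=-pq/a^2 .
\]
The root $a$ is of positive type, since $a\,v^*L'(a)v=a^2-v^*Cv>0$ for a unit vector $v\in\ker L(a)$. The medium is symmetric under reflection in $x$, so the proof of Lemma \ref{lem:factor} applies with $\lambda_1=ia$, $\lambda_2=b$ and a new value of $Q$. The kernel vector of a root $\xi$ is $(n(\xi),1)^T$ with $n(\xi)=-\sqrt3k\xi/(\xi^2+p)$, which gives $\operatorname{tr}(JE)=Q(e_1-e_2)$ with
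\[
Q=\frac{n(a)+n(-ib)}{n(a)-n(-ib)}=\frac{1+i\tau}{1-i\tau},\qquad\tau=\frac{b\,(a^2+p)}{a\,(b^2-p)}>0 .
\]
Hence \eqref{rot} holds with this $\tau$, $\alpha=\delta a/2$ and $\beta=\delta b/2$. From $b^2=-pq/a^2$ we get $\tau b=(q/a)(1+O(\varepsilon))$ and $b/\tau=(-p/a)(1+O(\varepsilon))$. Also $\delta/(2a)=\pi/3+O(\varepsilon)$ and $\alpha=\pi+O(\varepsilon)$. Up to uniform errors $O(\varepsilon^2)$, we thus have
\[
\tan\alpha=\frac{\pi\varepsilon}3\Big(\frac14-\frac\zeta2\Big),\qquad
\tau\tanh\beta=\frac{\pi\varepsilon}3(1-\zeta),\qquad
\frac{\tanh\beta}\tau=\frac{\pi\varepsilon}3\zeta .
\]
The inequalities $-\zeta<\frac14-\frac\zeta2<1-\zeta$ hold on $[0,1]$ with a margin of at least $\frac14$. For small $\varepsilon$ it follows that
\[
F_1F_2=\tau\cos^2\alpha\,(\tan\alpha-\tau\tanh\beta)\Big(\tan\alpha+\frac{\tanh\beta}\tau\Big)<0 ,
\]
and by Lemma \ref{lem:ellipse} all these modes converge.
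\end{proof}

\section{Conclusion}\label{sec:5}

On two half-spaces in an isotropic solid, no overlap turns the classical Schwarz method into a convergent iteration, in any dimension $d\ge2$. Beyond a critical overlap, convergent bands open between the guided waves of the overlap region, and for large overlap the divergence becomes weak, but it never disappears. In two dimensions every nonzero compactly supported interface error grows at the maximal rate. In anisotropic media satisfying (H), divergence occurs for all overlaps up to half of the shortest wavelength, while a tuned larger overlap can remove it in special cases. A classification of all overlaps for general anisotropic media remains open.

\begin{thebibliography}{99}

\bibitem{Ach}
J.D. Achenbach.
\newblock {\em Wave Propagation in Elastic Solids}.
\newblock North-Holland, 1973.

\bibitem{BDG1}
R. Brunet, V. Dolean, and M.J. Gander.
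\newblock Can classical Schwarz methods for time-harmonic elastic waves converge?
\newblock In {\em Domain Decomposition Methods in Science and Engineering XXV}, Springer, 425--432, 2020. arXiv:1810.13174.

\bibitem{BDG2}
R. Brunet, V. Dolean, and M.J. Gander.
\newblock Natural domain decomposition algorithms for the solution of time-harmonic elastic waves.
\newblock {\em SIAM J. Sci. Comput.}, 42(5):A3313--A3339, 2020. Cited with the numbering of arXiv:1904.12158.

\bibitem{DGG}
V. Dolean, M.J. Gander, and L. Gerardo-Giorda.
\newblock Optimized Schwarz methods for Maxwell's equations.
\newblock {\em SIAM J. Sci. Comput.}, 31:2193--2213, 2009.

\bibitem{Duffin}
R.J. Duffin.
\newblock A minimax theory for overdamped networks.
\newblock {\em J. Rational Mech. Anal.}, 4:221--233, 1955.

\bibitem{EG}
O.G. Ernst and M.J. Gander.
\newblock Why it is difficult to solve Helmholtz problems with classical iterative methods.
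\newblock In {\em Numerical Analysis of Multiscale Problems}, Springer, 325--363, 2012.

\bibitem{GLR}
I. Gohberg, P. Lancaster, and L. Rodman.
\newblock {\em Matrix Polynomials}.
\newblock Academic Press, 1982.

\bibitem{Hansen}
S. Hansen.
\newblock Subsonic free surface waves in linear elasticity.
\newblock arXiv:1302.4860, 2013.

\bibitem{Lions}
P.-L. Lions.
\newblock On the Schwarz alternating method. I.
\newblock In {\em First International Symposium on Domain Decomposition Methods for Partial Differential Equations}, SIAM, 1--42, 1988.

\bibitem{MDG}
V. Mattesi, M. Darbas, and C. Geuzaine.
\newblock A quasi-optimal non-overlapping domain decomposition method for two-dimensional time-harmonic elastic wave problems.
\newblock {\em J. Comput. Phys.}, 401:109050, 2020.

\end{thebibliography}
\end{document}
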